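# Optimal Design Among Independent Manufacturers: The Communication Exponent of a Hypertree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a collaborative design network whose interfaces consist of binary design parameters, the standard algorithm sends one utility for every partial design on every interface. We ask how much of this is needed when the agents' subnets are drawn independently from arbitrary, publicly known priors. We answer for every hypertree and every allocation of shared parameters. For a fixed number of agents and $B$-bit utilities, an exactly optimal design can be found with $O(qB\,2^{\rho})$ expected bits, where $q$ is the size of the largest interface. Some independent priors require $\Omega(2^{\rho})$ bits, even if error is allowed. The exponent $\rho$ is an explicit spanning tree density of the interface sizes and is always smaller than $q$. Only communication is counted, and local computation is unrestricted.

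## 1. INTRODUCTION

Xiang, Chen and Havens [12] showed that agents in a collaborative design network (CDN) can reach an optimal overall design by evaluating only local designs. Their algorithm, CommunicateUtility, sends $2^q$ utilities over an interface of $q$ binary design parameters. In the worst case $\Omega(2^q)$ bits are necessary, because two adjacent agents may face an instance of set disjointness [8].

That lower bound needs the private knowledge of the two agents to be strongly correlated. In a supply chain, however, subnets are built by separate manufacturers. Each may have a complicated internal structure, and yet they may be independent given what is publicly known. We therefore ask how much communication optimal design requires among independent manufacturers, and how the answer depends on the hypertree.

The answer is the following. Give each pair of agents a weight equal to the size of the smallest interface on the path between them. For a set $A$ of agents, let $M(A)$ be the weight of a maximum spanning tree on $A$, and put

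$$\rho=\max_{A\neq\emptyset}\frac{M(A)}{|A|}.$$

Under the hardest known independent priors, the expected communication is $2^{\rho}$, up to a factor $qB$ and factors depending only on the number of agents.

The closest earlier results concern set disjointness under product distributions. For two players and a universe of size $N$, Babai, Frankl and Simon [1] obtained $\tilde\Theta(\sqrt N)$. Bottesch, Gavinsky and Klauck [3] removed the logarithm and allowed bounded correlation. Dershowitz, Oshman and Roth [4] obtained $\tilde\Theta(N^{1-1/g}+g)$ for $g$ players. The same exponent appears in Fagin's algorithm for combining independent, randomly ordered lists [6]. In all these problems, every player evaluates the same objects. They correspond to the CDN in which all agents share the same parameters. We determine the exponent for every hypertree, with different, unequal or overlapping interfaces, and for utility maximization as well as feasibility. Our dependence on $g$ is worse than that of [4] in their case.

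In distributed constraint optimization, ODPOP [11] sends utilities in best-first order and often stops early, but it may still send whole tables. Our bound holds for every independent prior.

Section 2 gives the model. Section 3 compares the two kinds of interface for two agents, and Section 4 illustrates the exponent. Section 5 presents the algorithms and the upper bound. Section 6 proves the lower bound, and Section 7 concludes.

## 2. BACKGROUND

### 2.1 Design Interfaces

A set $V$ of $g\ge2$ agents is organized into a hypertree. Each shared design parameter is binary and is held by a connected set of agents. The interface of a hyperlink $e$ consists of the $q_e\ge1$ parameters common to its two ends. Its set of partial designs is $D_e$, of size $N_e=2^{q_e}$, and $q=\max_e q_e$. We call this public structure the *layout*.

For an assignment $d$ to the shared parameters of agent $v$, let $u_v(d)$ be the largest weighted expected utility of a valid local design that extends $d$. If there is none, then $u_v(d)=-\infty$. By [12], optimal design amounts to maximizing $\sum_v u_v$ over assignments that agree on all interfaces. We assume that, in a common unit, the finite entries of each *table* $u_v$ are integers in $[0,2^B)$. Any finite tables can be realized by a CDN: give each agent a private performance measure whose success probability is proportional to $u_v$.

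**DEFINITION 1.** For $k\ge1$, let $F_k$ be the forest on $V$ of hyperlinks with $q_e\ge k$. Let $\kappa_k(A)$ be the number of its components that meet $A\subseteq V$. Define

$$M(A)=\sum_{k\ge1}\bigl(|A|-\kappa_k(A)\bigr),\qquad \rho=\max_{A\ne\emptyset}M(A)/|A|.$$

By Kruskal's algorithm, this agrees with the description in Section 1. Taking the two ends of a largest interface gives $\rho\ge q/2$. Since $M(A)\le q(|A|-1)$, we also have $\rho\le q(1-1/g)$.

### 2.2 Priors and Protocols

An *independent prior* is a public product distribution on the $g$ tables. Entries within one table may be correlated in any way.

In a *protocol*, agents write bits on a common board, and the transcript so far determines who writes next. At the end, each agent outputs its local design. The *cost* is the expected number of bits written. Relaying every bit along the hypertree multiplies the cost by $g-1$. A protocol is *exact* if, on every input of positive probability, it produces an optimal overall design or correctly reports that no valid design exists.

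We use the standard *rectangle property* [9]. Once any random coins are fixed, each bit constrains only the input of its writer. Hence the inputs remain independent given the transcript, and bits written by some agents do not change the conditional distribution of the others' inputs. All agents can compute these conditional distributions.

## 3. TWO INDEPENDENT AGENTS

### 3.1 Interface of Performance Measures

We first show that independence does not help with a performance interface, even the smallest one. The argument embeds the hard distribution of [1].

**PROPOSITION 2.** Let two agents share one binary performance measure and have $N$ local designs each. There are independent priors, on subnets described by $O(N\log N)$ bits, for which every exact protocol costs at least $N/2-O(\log N)$.

*Proof:* Each agent draws $N$ numbers independently and uniformly from $\{i/(2N^2):1\le i\le 2N^2\}$, one for each local design. Design $x$ of the first agent makes the shared measure $m$ equal to 1 with probability $x$, and has local expected utility $1-x^2$. Design $y$ of the second has expected utility $(1+2my-y^2)/2$ given $m$. With weights $1/3$ and $2/3$, the overall expected utility is $(2-(x-y)^2)/3$.

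Fix the coins, and let both agents announce their chosen numbers at the end. The transcript now determines whether the two lists are disjoint, an event of probability at least $1/2$.

Take a transcript that indicates disjointness. By the rectangle property, no number is still possible for both agents. One list is therefore confined to half of the numbers, and the transcript has probability at most $2^{-N}$. The entropy of the transcript, and so its expected length, is at least $N/2$. □

### 3.2 Interface of Design Parameters

With a design interface of $N$ partial designs, about $\sqrt N$ messages suffice. We sketch the reason here and give the proof in Section 5.

Suppose that each agent accepts a set of partial designs and a common one is sought. Call a partial design *light* if the second agent accepts it with conditional probability below $\theta$. Light partial designs can be dismissed in batches of about $1/\theta$, which takes about $\theta N$ answers. Any other proposal by the first agent succeeds with probability at least $\theta$, so about $1/\theta$ proposals are made. The two costs balance at $\theta=N^{-1/2}$. Thresholds on conditional probabilities were used for disjointness in [3].

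## 4. EXAMPLES OF THE EXPONENT

| Layout | $q$ | $\rho$ |
|---|---|---|
| Any hypertree with all interfaces of size 40 | 40 | $40(1-1/g)$ |
| Star with interfaces $40,10,\dots,10$ | 40 | 20 |
| Chain with interfaces $40,20,40$ | 40 | 25 |
| Chain with interfaces $40,20,20,40$ | 40 | 25 |

In the third layout, let each agent accept $2^{25}$ random assignments. The left pair then has about $2^{50}/2^{40}=2^{10}$ joint designs, and so does the right pair. This is the threshold at which the two collections begin to meet on the middle interface.

In the fourth layout, the five agents together have density $120/5=24$. Omitting the middle agent, which may simply require its two interfaces to be equal, gives $100/4=25$. Thus the maximizing set need not be connected.

These examples suggest cutting the hypertree at its smallest interface and treating each side as a single agent that is expensive to question. Two difficulties arise. The sides may have very different prices, so proposals of the cheaper side must be checked in batches. Also, work done within a side must carry over from one question to the next. We handle both by letting one side assume that its proposals will be refused, and undoing its deductions if that assumption fails.

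## 5. OPTIMAL DESIGN ON A GENERAL HYPERTREE

### 5.1 Finding a Consistent Design

Suppose first that each agent $v$ holds a set $R_v$ of acceptable assignments, determined by its input and the earlier transcript. A *solution* of a connected set $W$ of agents selects a member of $R_v$ for each $v\in W$, with agreement on the hyperlinks inside $W$. A *boundary link* of $W$ has exactly one end in $W$. We attach to one agent a dummy link $f_0$ with a single value, so that $V$ has a boundary link too.

We define *clusters* recursively. The set $V$ is a cluster. A cluster $W$ of two or more agents is split into clusters $X$ and $Y$ by deleting a fixed inner hyperlink $e$ with smallest $q_e$. For nonempty $A_1\subseteq X$ and $A_2\subseteq Y$,

$$M(A_1\cup A_2)=M(A_1)+M(A_2)+q_e. \tag{1}$$

Indeed, $W$ lies in one component of $F_k$ when $k\le q_e$, and no component meets both $X$ and $Y$ when $k>q_e$.

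Put $C=2^\rho$. The *price* of a single agent is 1, and that of a larger cluster is

$$\alpha_W=16\max\{\alpha_X,\ \alpha_Y,\ \alpha_X\alpha_YN_e/C\}.$$

Each end of each link $e$ keeps a public *live set*, initially $D_e$. For a boundary link $e$ of $W$, let $L(e,W)$ be the live set at the end in $W$. A solution of $W$ is *live off $f$* if its value on every boundary link $e\ne f$ lies in $L(e,W)$. Let $S(W,f)$ be the set of values that such solutions take on $f$.

The call Query$(W,f,Z)$ is to return a solution of $W$ that is live off $f$ and whose value on $f$ lies in $Z$. It is to return *none* if $S(W,f)\cap Z=\emptyset$. All agents track its execution, so only calls on single agents require communication. Ties are broken by a fixed order.

**ALGORITHM 1 (QUERY).** If $W$ is a single agent, it writes the answer on the board.

Otherwise, let $e$ split $W$ into $X$ and $Y$, named so that $f$ touches $X$. Write $L=L(e,X)$ and $S=S(Y,e)$, and put

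$$\theta=\min\{1/4,\ C/(4\alpha_YN_e)\}.$$

Repeat the following *round*, with probabilities conditional on the transcript at its start.

1. Save $L$ and the live sets of all hyperlinks inside $X$. Set $K=H=\emptyset$.
2. Repeat (a) and (b).
   - (a) If some $x\in L$ has $\Pr(x\in S,\ S\cap K=\emptyset)<\theta$, pick it. Otherwise call Query$(X,f,Z)$. If the answer is *none*, mark the round *exhausted* and go to step 3. If it is a solution, store it, pick its value $x$ on $e$, and add $x$ to $H$.
   - (b) If $\Pr(S\cap(K\cup\{x\})=\emptyset)<1/2$, go to step 3. Otherwise move $x$ from $L$ to $K$.
3. Call Query$(Y,e,K)$. If the answer is a solution, restore the saved live sets. If it is *none* and the round is exhausted, return *none*.
4. Call Query$(Y,e,H)$. If the answer is a solution, join it to the stored solution with the same value on $e$, and return the result.

Call $W$ *sound* if, whenever a cluster contained in $W$ (possibly $W$ itself) is split by a link $e'$ into $X'$ and $Y'$, we have

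$$S(Y',e')\subseteq L(e',X')\quad\text{and}\quad S(X',e')\subseteq L(e',Y').$$

Initially $V$ is sound. Shrinking the live sets on the boundary of a cluster preserves its soundness.

**LEMMA 3.** Suppose that Query is called on a sound cluster $W$ and returns. Then its answer is correct and $W$ is still sound. Its only net effect on live sets is to shrink those of hyperlinks inside $W$.

*Proof:* We use induction on $|W|$, the case of one agent being clear. The set $S$ depends only on the inputs in $Y$ and on live sets on the boundary of $W$. It is therefore constant during the call, as are $S(X,e)$ and $L(e,Y)$.

Suppose that $W$ is sound when a round starts. In step 2, the boundary set $L$ of $X$ only shrinks, so every call on $X$ finds it sound. The soundness of $Y$ does not involve $L$. If step 3 receives *none*, then $S\cap K=\emptyset$, and $S\subseteq L$ still holds. Otherwise $L$ and the live sets inside $X$ resume their earlier values. In both cases $W$ is sound after the round.

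Suppose that *none* is returned. Then $X$ has no solution that is live off $f$ and has its value in $Z$, although $L\supseteq S$. Hence $W$ has none either. A solution returned in step 4 is valid by construction. □

To bound the cost, define a potential that is 0 for a single agent and is otherwise

$$\Phi_W=2\Phi_X+2\Phi_Y+\frac{4C}{N_e}\bigl(|L(e,X)|+|L(e,Y)|\bigr).$$

**LEMMA 4.** Condition on any transcript at which Query is called on a sound cluster $W$. The call returns, and the expected number of answers written is at most $\alpha_W$ plus the expected net decrease of $\Phi_W$.

*Proof:* We again use induction on $|W|$. Consider one round, and condition on the transcript at the end of step 2. Only agents in $X$ have written during the round. By the rectangle property, the distribution of $S$ is the same as at its start. The test in step 2(b) therefore ensures

$$\Pr(S\cap K=\emptyset)\ge1/2. \tag{2}$$

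So the deletions made in step 2 are retained with probability at least $1/2$.

Let $\pi$ be the conditional probability that the call returns in this round. Let $x_1,x_2,\dots$ be the values picked, and put

$$w_i=\Pr(x_i\in S,\ x_1,\dots,x_{i-1}\notin S).$$

Then $w_i\ge\theta$ if $x_i\in H$, and $w_i<\theta$ otherwise. The call returns whenever $S$ meets $H$, so

$$\pi\ge\sum_{x_i\in H}w_i\ge\theta|H|.$$

In an exhausted round, (2) also gives $\pi\ge1/2$. The number of calls on $X$ is $|H|$, plus one if the round is exhausted. Hence

$$\text{number of calls on }X\ \le\ \pi/\theta+2\pi\ \le\ 2\pi/\theta. \tag{3}$$

In a round that is not exhausted, $|K|+1$ values are picked, and $1/2<\sum_i w_i\le\pi+\theta(|K|+1)$. Since $\theta\le1/4$, rounds of both kinds satisfy

$$1\le4\pi+4\theta|K|. \tag{4}$$

The expectations of $\pi$ over successive rounds sum to at most 1. By (2), a round permanently deletes at least $|K|/2$ members of $L$ in expectation. Thus (4) bounds the expected number of rounds by $4+8\theta N_e$. The algorithm is deterministic, so the call returns on every input of positive probability.

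We now take expectations from the start of a round, and write $\Delta$ for a net decrease over it. Apply the induction hypothesis to each call on $X$. By (2), the expected decrease of $\Phi_X$ during step 2 is at most $2\,\mathbb E\Delta\Phi_X$. By (3), these calls therefore produce at most

$$(2\alpha_X/\theta)\,\mathbb E\pi+2\,\mathbb E\Delta\Phi_X$$

answers in expectation. The calls on $Y$ produce at most $2\alpha_Y+\mathbb E\Delta\Phi_Y$. By (4) and (2),

$$2\alpha_Y\le8\alpha_Y\,\mathbb E\pi+16\theta\alpha_Y\,\mathbb E\Delta|L|.$$

The choice of $\theta$ gives $16\theta\alpha_Y\le4C/N_e$ and $2\alpha_X/\theta+8\alpha_Y\le\alpha_W$. The round thus produces at most $\alpha_W\mathbb E\pi+\mathbb E\Delta\Phi_W$ answers in expectation. Summing over rounds proves the lemma. □

**PROPOSITION 5.** Under any independent prior, and starting from full live sets, Query$(V,f_0,D_{f_0})$ finds a solution or establishes that none exists. Its cost is at most $16^g(1+gq)2^\rho$.

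*Proof:* Put $\beta_W=\max_{\emptyset\ne A\subseteq W}2^{M(A)}C^{1-|A|}$. This is 1 for a single agent, and (1) gives

$$\beta_W=\max\{\beta_X,\ \beta_Y,\ \beta_X\beta_YN_e/C\}.$$

By induction, $\alpha_W\le16^{|W|-1}\beta_W$. The definition of $\rho$ gives $2^{M(A)}\le C^{|A|}$, so $\beta_V\le C$.

A second induction, using $2^{|X|-1}+2^{|Y|-1}\le2^{|W|-2}+1$, gives $0\le\Phi_W\le8C(2^{|W|-1}-1)$. By Lemma 4, the expected number of answers is at most $(16^{g-1}+2^{g+2})C\le16^gC$. Each answer has at most $1+gq$ bits. □

### 5.2 Maximizing Expected Utility

We reduce optimization to feasibility by bit scaling, in the manner of Gabow [7]. Scaling needs upper bounds on all table entries, which would be too expensive to transmit. The rectangle property supplies them without communication.

First add $g2^B$ to every finite entry and replace $-\infty$ by 0. A valid overall design now scores at least $g^22^B$, and an invalid one scores less. Entries have $B'=B+\lceil\log_2(g+1)\rceil$ bits. Let $u_v^j=\lfloor u_v/2^{B'-j}\rfloor$, and let $\mathrm{OPT}_j$ be the maximum of $\sum_vu_v^j$. Root the hypertree anywhere.

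**ALGORITHM 2 (REFINEUTILITY).** For $j=1,\dots,B'$, do the following.

1. For each $v$ and $d$, let $\bar u_v(d)$ be the largest value of $u_v^j(d)$ that has positive probability given the transcript.
2. Every agent simulates CollectUtility [12] on the public tables $\bar u$. Thus $h_v(d)$ is the maximum of $\bar u_v+\sum_{w\text{ child of }v}h_w$ over assignments that agree with $d$ on the interface above $v$. At the root this is a constant $h$.
3. Each agent privately computes $c_v=h_v-\sum_{w\text{ child of }v}h_w-u_v^j$.
4. Take the nonnegative integer vectors $(b_v)$ with sum at most $g$, in order of increasing sum. For each, apply Proposition 5 to $R_v=\{d:c_v(d)\le b_v\}$, with fresh live sets. Stop at the first solution.

Each agent extends its part of the last solution to a best local design. If its optimal score is below $g^22^B$, the algorithm reports that no valid design exists.

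**THEOREM 6.** For every layout and every independent prior on $B$-bit tables, RefineUtility is a deterministic exact protocol of cost $2^{O(g)}qB\,2^{\rho}$.

*Proof:* We show by induction that phase $j$ finds a maximizer of $\sum_v u_v^j$, and that the transcript then determines $\mathrm{OPT}_j$. Initially $\mathrm{OPT}_0=0$.

Let the overall assignment $d$ attain $h=\max\sum_v\bar u_v$. For each agent, choose a still possible table that attains $\bar u_v(d)$. By the rectangle property, these tables are jointly possible, so they have the same $\mathrm{OPT}_{j-1}$ as the true tables. Since $u_v^j\le2u_v^{j-1}+1$, we obtain $h\le2\,\mathrm{OPT}_{j-1}+g$. For the true tables, $2\,\mathrm{OPT}_{j-1}\le\mathrm{OPT}_j\le h$. Therefore

$$0\le h-\mathrm{OPT}_j\le g.$$

Each $c_v$ takes nonnegative integer values. On any overall assignment, the sum $\sum_vc_v$ telescopes to $h-\sum_vu_v^j$. Hence the first successful vector in step 4 has sum $h-\mathrm{OPT}_j$, and its solution is a maximizer. This completes the induction.

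There are at most $B'\binom{2g}{g}\le B'4^g$ applications of Proposition 5. The inputs are conditionally independent at the start of each, so the cost bound follows. □

The result tolerates some dependence, by a change of measure similar to one discussed in [3].

**COROLLARY 7.** Let a public prior have relative entropy $I$ bits from the product of its marginals. Then there is an exact protocol of cost $2^{O(g)}qB(1+I)2^\rho$.

*Proof:* Let the integer $T$ be the bound of Theorem 6. Run the protocol for the product of the marginals. Whenever an attempt is unfinished after $3T$ bits, restart with the conditional product distribution.

Under the product prior, the number $J$ of restarts satisfies $\Pr(J\ge j)\le3^{-j}$, so $\mathbb E2^J\le3$. Under the true prior, the variational inequality for relative entropy gives $\mathbb EJ\le I+\log_23$. At most $3T(J+1)$ bits are written. □

## 6. OPTIMALITY OF THE EXPONENT

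The agents in a maximizing set will hold random lists, and the other agents will connect them by public constraints. Since interfaces may overlap arbitrarily, we build these constraints by linear algebra over $\mathbb F_2$.

A *linear scheme* gives each agent $v$ a subspace $\Lambda_v$ of its assignments, such that both ends of each hyperlink $e$ have the same projection $\Lambda_e$ on its interface. Let $\Lambda$ be the space of overall assignments that restrict into every $\Lambda_v$. Extending an assignment outwards along the hypertree shows that $\Lambda$ projects onto each $\Lambda_v$, and that

$$\dim\Lambda=\sum_v\dim\Lambda_v-\sum_e\dim\Lambda_e. \tag{5}$$

Let $\Lambda_A$ be the image of $\Lambda$ in $\prod_{v\in A}\Lambda_v$, and let $m(A)$ be its codimension there. Put $\lambda=\lceil\log_2g\rceil$.

**LEMMA 8.** For each nonempty $A\subseteq V$, some linear scheme has $m(A)\ge M(A)-g\lambda$.

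*Proof:* For $v\notin A$, let $n_v$ be the largest $k$ for which the component of $v$ in $F_k$ meets $A$. For $v\in A$, put $n_v=\infty$. For $e=vw$, put $q'_e=\min\{q_e,n_v,n_w\}$.

The components of $F_k$ that meet $A$ contain exactly the links with $q'_e\ge k$ and the agents with $n_v\ge k$. In these components, the number of links minus the number of agents outside $A$ is $|A|-\kappa_k(A)$. Summing over $k$ gives

$$\sum_eq'_e-\sum_{v\notin A}n_v=M(A). \tag{6}$$

Call $e=vw$ *wide* if $q'_e<q_e$. Its ends then lie in one component of $F_{q'_e+1}$, which forces $n_v=n_w=q'_e$. Partition $V\setminus A$ into groups connected by wide links. Within a group, $n_v$ has a common value $n$.

Separately for each group, assign a uniformly random vector $\gamma_i\in\mathbb F_2^{n+\lambda}$ to each parameter $i$ that its members hold. On every link $e$ touching the group, fix $q'_e\le n$ parameters. Their vectors are dependent with probability below $2^{-\lambda}\le1/g$. As there are fewer than $g$ links, some choice makes all these families independent. For a member $v$, let $\Lambda_v$ consist of the assignments $i\mapsto\langle z,\gamma_i\rangle$ with $z\in\mathbb F_2^{n+\lambda}$. For $v\in A$, let $\Lambda_v$ be the full space.

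On a link that is not wide, both ends project onto $D_e$. On a wide link, both ends use the same vectors and so have the same projection. We thus have a linear scheme, with $\dim\Lambda_e\ge q'_e$ and with $\dim\Lambda_v\le n_v+\lambda$ outside $A$. By (5) and (6),

$$m(A)\ge\sum_{v\in A}\dim\Lambda_v-\dim\Lambda=\sum_e\dim\Lambda_e-\sum_{v\notin A}\dim\Lambda_v\ge M(A)-g\lambda.$$

□

The next proof uses the second moment method as for subgraph thresholds [2, 5]. It also uses Marton's inequality [10]: if $\nu$ has relative entropy $D$ nats from a product distribution on lists of length $n$, then the two can be coupled to differ in at most $\sqrt{nD/2}$ positions in expectation.

**THEOREM 9.** For every layout, there is an independent prior on tables with entries in $\{0,1\}$ for which any protocol, possibly randomized, that finds an optimal design with probability at least $2/3$ has cost at least $g^{-O(g)}2^\rho-g$.

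*Proof:* Apply Lemma 8 to a set attaining $\rho$. In the resulting scheme, choose a nonempty $A$ that maximizes $r=m(A)/|A|$, and put $a=|A|$. Then $r\ge\max\{0,\rho-g\lambda\}$.

Each $v\in A$ draws a list of $n$ independent uniform members of $\Lambda_v$, and has utility 1 exactly on its list. Each other agent has utility 1 exactly on $\Lambda_v$. A *match* is a choice of one position in each list whose entries together lie in $\Lambda_A$. The optimum equals $g$ if and only if there is a match. Let $p(n)$ be the probability of this event.

*Choice of $n$.* The number $Q$ of matches has mean $\mu=(n/2^r)^a$. At most $n^{2a-|A'|}$ ordered pairs of choices coincide exactly on $A'\subseteq A$. The fibres of the projection $\Lambda_A\to\Lambda_{A'}$ have equal size, so both choices are matches with probability $2^{m(A')-2m(A)}$. Since $m(A')\le r|A'|$,

$$\mathbb EQ^2\le\mu^2(1+2^r/n)^a,\qquad\text{and hence}\qquad p(n)\ge(1+2^r/n)^{-a}.$$

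The last quantity exceeds $1/2$ when $n\ge2a2^r$.

Fix the least $n$ with $p(n)\ge1/2$. As $p(n)\le\mu$, we have $2^r/2\le n\le3g2^r$, and so $\mu\le(3g)^g$. If $n<6g$, then $2^\rho\le g^{O(g)}$ and there is nothing to prove. Otherwise, deleting a random position from each list shows that $p(n-1)\ge(1-a/n)p(n)$. Thus $p=p(n)$ lies in $[1/2,3/5]$.

*A short transcript hardly changes $p$.* At the end of the protocol, let each agent announce the utility of its output. Whenever the protocol succeeds, this decides whether there is a match. Let $b$ be the cost including these $g$ bits, and let $\tau$ be the transcript together with all coins.

Given $\tau$, the lists are independent. Let $\delta_v$ be the relative entropy, in nats, of the conditional distribution of the list of $v$ from the uniform one. Then $\mathbb E\sum_v\delta_v$ is the mutual information between the lists and $\tau$, which is at most $b$.

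Fix $\tau$. By Marton's inequality, couple each conditioned list with a uniform list, independently for different agents. The uniform lists have a match with probability $p$. That match is also present in the conditioned lists unless it uses a position where the coupled lists differ.

Given both lists of $v$, the other agents' uniform lists are still independent and uniform. Since $\Lambda_A\to\Lambda_v$ is onto and linear, the expected number of matches of the uniform lists through any one position of $v$ is $\mu/n$. The conditional probability $p_\tau$ of a match therefore satisfies

$$p_\tau\ge p-\eta_\tau,\qquad\text{where}\quad\eta_\tau=\frac{\mu}{n}\sum_{v\in A}\sqrt{n\delta_v/2}.$$

By Cauchy–Schwarz, $\mathbb E\eta_\tau\le\mu\sqrt{gb/(2n)}$. Since $\mathbb Ep_\tau=p$, we also have $\mathbb E|p_\tau-p|\le2\,\mathbb E\eta_\tau$.

Any decision based on $\tau$ errs with probability at least

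$$\mathbb E\min\{p_\tau,1-p_\tau\}\ge2/5-2\,\mathbb E\eta_\tau.$$

An error of at most $1/3$ forces $\mathbb E\eta_\tau\ge1/30$. Hence $b\ge n/(450g\mu^2)\ge g^{-O(g)}2^\rho$. □

## 7. CONCLUSION

For a fixed number of agents with known independent priors, Theorems 6 and 9 determine the communication needed for optimal design over design interfaces, within a factor $O(qB)$. The worst-case exponent $q$ depends on a single interface. Under independence it falls to $\rho$, which depends on how the interfaces are arranged. Proposition 2 shows that performance interfaces need not benefit from independence, which adds to the case made in [12] for sharing design parameters.

The algorithms have limitations. They use many rounds, disclose the chosen shared parameters to all agents, and require conditional probabilities that may be expensive to compute. Because of the factor $2^{O(g)}$, the bound improves on CommunicateUtility only when $q-\rho$ is large compared with $g+\log q$. We leave open whether that factor can be made polynomial, and what the best dependence on $I$ in Corollary 7 is.
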